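\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Number of Arbitrary Functions in Driftless Systems that are Flat by Pure Prolongation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L\'evine and Franch gave sufficient conditions for a driftless system with $m$ inputs and $2m$ or $2m-1$ states to be flat by pure prolongation. We determine how large a class any other condition can cover. The size of a class of germs is measured by the number of arbitrary functions of all $n$ states on which it depends, that is, by the growth rate of the dimension of its set of jets.

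For all $n>m\ge3$, the driftless systems that are flat by pure prolongation depend on exactly $m(m-1)+\max(n,2m)$ functions. For $n=2m-1$ and $n=2m$, the conditions of L\'evine and Franch already reach this number. They are not optimal if a preliminary feedback $u=B(x)v$ is allowed. The input distributions that they cover depend on at most $n$ functions, whereas the exact number is $n+\lfloor (m-1)^2/4\rfloor$ for every $n\ge 2m-1$. Flat outputs of arbitrary order cannot raise it beyond $n+2(m-1)^2-m$.
\end{abstract}

\section{Introduction}

A controllable linear system can always be brought to Brunovsk\'y form. For a nonlinear system, a static feedback achieves this only under the involutivity conditions of \cite{JR,HSM}. Dynamic feedback \cite{CLM} and differential flatness \cite{FLMR} reach more systems, but no finite test is available for them in general.

For driftless systems, flatness has been characterized when there are two inputs \cite{Cartan,MR94}. It follows from controllability, at generic points, when there are $m$ inputs and $m+2$ states \cite{MR95a,MR95b}. The ruled manifold criterion \cite{Sluis,Rouchon} excludes generic nonlinear systems, but every driftless system satisfies it. With three or more inputs, most results are therefore sufficient conditions, or concern a restricted kind of compensator \cite{NR,HGS}.

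The simplest compensators are pure prolongations, which add chains of integrators to the inputs. Their lengths were studied in \cite{ST,FF}, and a criterion for linearizability by such compensators is given in \cite{Levine}. From this criterion, L\'evine and Franch \cite{LF} derived conditions for driftless systems with $2m$ or $2m-1$ states. Their result for arbitrary $m$ \cite[Theorem 5]{LF} prolongs a single input, once or twice.

We ask how far such conditions can be weakened. A driftless system with $m$ inputs and $n=m+c$ states is given by $mn$ functions of $n$ variables, and its input distribution by $mc$ such functions. We count how many of these functions remain free when the system is flat (Definition \ref{def:delta}). For smooth germs with $n>m\geq3$, the results are as follows.
\begin{enumerate}
\item Flatness by pure prolongation, of any order, leaves exactly $m(m-1)+\max(n,2m)$ free functions in the system. The two classes of \cite[Theorem 5]{LF} attain this number (Theorem \ref{thm:frames}).
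\item If a feedback $u=B(x)v$ may be applied first, we obtain the exact number of free functions in the distribution for every $n$ (Theorem \ref{thm:dist}). It is $n+\lfloor(m-1)^2/4\rfloor$ when $n\ge2m-1$, and reaching it then requires prolonging at least half of the inputs.
\item Flat distributions depend on at most $n+2(m-1)^2-m$ functions, whatever the order of the flat output (Theorem \ref{thm:flat}). This is less than $mc$ when $n\ge3m-1$.
\item The distributions of item 2, and those with a flat output depending only on the state, satisfy a nontrivial polynomial differential identity if, and only if, $c\ge3$ and $c^2>m$ (Theorem \ref{thm:generic}).
\end{enumerate}

Several ingredients are classical. Counting arbitrary functions goes back to Cartan, and Vershik and Gershkovich \cite{VG} counted jets to measure the class of all distributions. Differentiating a parametrization with respect to its highest derivatives is the method of \cite{Hilbert,Cartan,Sluis,Rouchon}. The inequality $c^2\le m$ is Gromov's count \cite{Gromov} for $c$-dimensional integral manifolds of a generic distribution. Our normal form extends the multi-input chained forms, and for $(m,n)=(3,5)$ it follows the idea of \cite{MR95a}. To our knowledge, the counts above have not appeared before.

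Section \ref{sec:back} contains the definitions and the counting tools. Section \ref{sec:frames} treats pure prolongations of the given inputs, and Section \ref{sec:dist} allows a preliminary feedback. Section \ref{sec:flat} deals with arbitrary flat outputs. The appendix completes the proof of Theorem \ref{thm:generic}.

\section{Mathematical Background}\label{sec:back}

All objects are smooth and local. Throughout, $m\ge3$ and $c=n-m\ge1$. We consider
\begin{equation}\label{sys}
\dot x=g_u(x)=\sum_{i=1}^m u_ig_i(x),\qquad x\in\R^n,
\end{equation}
with independent vector fields $g_i$. Braces denote the distribution spanned by vector fields, and $D=\{g_1,\dots,g_m\}$. We write $\partial_i=\partial/\partial x_i$. When $dx_1,\dots,dx_m$ are independent on $D$, this distribution has a unique basis
\begin{equation}\label{graph}
X_i=\partial_i+\sum_{\alpha=1}^c a_{\alpha i}(x)\,\partial_{m+\alpha},\qquad i=1,\dots,m,
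\end{equation}
and we identify $D$ with the $c\times m$ matrix $a$.

The pure prolongation of order $\bj=(j_1,\dots,j_m)$ has the states $x$ and $u_i^{(\nu)}$, $\nu<j_i$, and the inputs $u_i^{(j_i)}$. System \eqref{sys} is \emph{flat by pure prolongation}, or P$^2$-flat, at $x_0$ if some pure prolongation is static feedback linearizable near some point above $x_0$. On the space with coordinates $x$ and $u_i^{(\nu)}$, $\nu\le j_i$, put
\[
g_0=g_u+\sum_{i}\sum_{\nu<j_i}u_i^{(\nu+1)}\frac{\partial}{\partial u_i^{(\nu)}},\qquad
G_0=\Big\{\frac{\partial}{\partial u_i^{(j_i)}}\Big\}_{1\le i\le m},\qquad G_{l+1}=G_l+[g_0,G_l].
\]
Linearizability implies that all the $G_l$ are involutive and of constant rank near that point \cite{JR,HSM,Levine}.

If \eqref{sys} is flat at a point above $x_0$, with flat output $y$, then
\begin{equation}\label{param}
x=\Phi(y,\dots,y^{(\sigma-1)}),\qquad \dot x=V(y,\dots,y^{(\sigma)})
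\end{equation}
for some $\sigma$. Here $V$ is the total derivative of $\Phi$, and $(\Phi,V)$ is a submersion from an open set $\mathcal O\subset\R^{m(\sigma+1)}$ to the total space of $D$, with $x_0\in\Phi(\mathcal O)$. See \cite{FLMR} or \cite[Section II]{HGS}.

We study four classes of germs:
\begin{itemize}
\item $\cP$, the P$^2$-flat systems $(g_1,\dots,g_m)$;
\item $\cQ$, the distributions \eqref{graph} having a basis in $\cP$, that is, those of systems that are P$^2$-flat after an invertible feedback $u=B(x)v$;
\item $\cF$, the distributions \eqref{graph} of flat systems;
\item $\cX\subset\cF$, those having a flat output $y=h(x)$.
\end{itemize}

The $k$-jet of a function is the list of its $d_k=\binom{n+k}{n}$ partial derivatives of order at most $k$ at the base point.

\begin{definition}\label{def:delta}
Let $\mathcal C$ be a class of germs of maps $\R^n\to\R^N$, and let $J_k(\mathcal C)\subset\R^{Nd_k}$ be the Zariski closure of the set of their $k$-jets. The \emph{number of arbitrary functions} of $\mathcal C$ is
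\[
\delta(\mathcal C)=\limsup_{k\to\infty}\ \dim J_k(\mathcal C)/d_k .
\]
\end{definition}

Functions of fewer than $n$ variables do not contribute to $\delta$. If the $k$-jets of $\mu$ fixed components fill an open set for all large $k$, then $\delta\ge\mu$. If $\delta\le\mu$, then any $\mu+1$ components satisfy a nontrivial polynomial differential equation, the same for the whole class. The distributions that are diffeomorphic to a given one have $\delta\le n$.

Our upper bounds all rest on one lemma. Let $U=(U',U'')$ be $N$ unknown functions. Consider $R$ equations $\Psi=0$ that are rational in the derivatives of $U'$ of order at most $1$ and in those of $U''$ of order at most $2$. The system is \emph{regular} at a jet if its denominators do not vanish and the Jacobian of $\Psi$ with respect to $\partial_1U'$ has rank $R$. The part $U''$ is empty except in the appendix.

\begin{lem}\label{lem:count}
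The germs of solutions at which the system is regular form a class with $\delta\le N-R$.
\end{lem}

\begin{proof}
Choose $R$ components $U^*$ of $U'$ for which $\partial\Psi/\partial(\partial_1U^*)$ is invertible. There are finitely many choices. Consider the $Rd_{k-1}$ equations $\partial^I\Psi=0$, $|I|\le k-1$, on the $k$-jets of $U'$ and the $(k+1)$-jets of $U''$. The Jacobian of $\partial^I\Psi$ with respect to $\partial^I\partial_1U^*$ is the above invertible matrix. Any other derivative $\partial^J\partial_1U^*$ occurring in $\partial^I\Psi$ has either $|J|<|I|$, or $|J|=|I|$ and $J_1<I_1$. The equations thus have independent differentials, and they define a semialgebraic manifold of dimension at most $Nd_{k+1}-Rd_{k-1}$. The dimension of a semialgebraic set does not increase under rational maps or Zariski closure \cite[Section 2.8]{BCR}. Since $d_{k\pm1}/d_k\to1$, the lemma follows.
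\end{proof}

We apply the lemma with two conventions.

(a) It suffices that each germ of a class, together with auxiliary functions, solve one of finitely many regular systems at points arbitrarily close to its base point, after a linear change of coordinates. Indeed, Zariski closed sets are closed, and linear changes act rationally on jets and add at most $n^2$ to the dimension. We may therefore assume that ranks are locally constant, and solve linear equations by Cramer's rule.

(b) Let $e$ be a vector field with $dx_1(e)\neq0$ whose components are polynomials in the undifferentiated unknowns. \emph{First integrals of $e$ can be added to the unknowns without changing $N-R$.} Each one comes with the equation $e(h)=0$, whose row in the Jacobian has a single nonzero entry, in the column $\partial_1h$. Regularity then has to be checked only on the other rows and columns. Constants are treated in the same way, as first integrals of $\partial_1$.

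The \emph{curvature} of $D$ is the skew-symmetric tensor $\omega(e,v)=[e,v]\bmod D$. Identify $T\R^n/D$ with $\R^c$ through $\partial_{m+1},\dots,\partial_n$. For $e=\sum\beta_iX_i$ and $v=\sum\gamma_iX_i$,
\begin{equation}\label{curv}
\omega(e,v)=e(a)\gamma-v(a)\beta=(\partial_1a)(\beta_1\gamma-\gamma_1\beta)+\text{terms without }\partial_1a .
\end{equation}
Let $K=\ker dh$ be an involutive distribution such that $\rk(K+D)=m+\rho$ is constant and $[e,v]\in K+D$. Cramer's rule gives a $(c-\rho)\times c$ matrix $\Lambda$, rational in $a$ and $dh$, whose kernel is $(K+D)/D$. We call the $c-\rho$ equations
\[
\Lambda\,\omega(e,v)=0
\]
the \emph{equations of the triple} $(e,v,K)$. In what follows, the formulas for $\beta$ and $\gamma$ never involve derivatives of $a$.

\begin{lem}\label{lem:triples}
If the vectors $dx_1(e_i)v_i-dx_1(v_i)e_i$ are linearly independent, the equations of the triples $(e_i,v_i,K^i)$, taken together, have full row rank with respect to $\partial_1a$.
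\end{lem}

\begin{proof}
The values of the matrix $\partial_1a$ on independent vectors can be chosen freely, and each $\Lambda$ is onto. The claim follows from \eqref{curv}.
\end{proof}

\section{Linearization by pure prolongations of the given inputs}\label{sec:frames}

\begin{thm}\label{thm:frames}
For all $n>m\ge3$,
\[
\delta(\cP)=m(m-1)+\max(n,2m).
\]
For $n=2m-1$ and $n=2m$, this value, $m(m+1)$, is attained by the systems that satisfy the hypotheses of \cite[Theorem 5]{LF}.
\end{thm}

We recall these hypotheses. The distribution $E=\{g_1,\dots,g_{m-1}\}$ is involutive. For $n=2m-1$, moreover, $D+[g_m,E]$ has rank $n$. For $n=2m$, the distribution $H=E+[g_m,E]$ is involutive of rank $2m-2$, and $D+H+[g_m,H]$ has rank $n$.

\subsection{A necessary condition for all prolongation orders}

Suppose that the prolongation of order $\bj$ is linearizable near a point where $(x,u)=(x_0,u_0)$. Order the inputs so that $j_1\le\dots\le j_m$. Let $r$ be the number of indices with $j_i=j_1$, and $s$ the number with $j_i\le j_1+1$. For constant $u$, we set
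\[
E=\{g_1,\dots,g_r\},\qquad K_u=\{g_1,\dots,g_s,[g_u,g_1],\dots,[g_u,g_r]\}.
\]

\begin{lem}\label{lem:nec}
The distribution $E$ is involutive, and $r\le m-1$. For $u$ near $u_0$, the distribution $K_u$ is involutive near $x_0$, with a constant rank $\kappa$ independent of $u$. If $s=m$, then $\kappa=n$ and $r\ge c$.
\end{lem}

\begin{proof}
Bracketing with $g_0$ sends $\partial/\partial u_i^{(\nu)}$ to $-\partial/\partial u_i^{(\nu-1)}$ for $\nu\ge1$, sends $\partial/\partial u_i$ to $-g_i$, and sends $g_i$ to $[g_u,g_i]$. Hence $G_{j_1+1}$ is the direct sum of $E$ and the span of some of the $\partial/\partial u_i^{(\nu)}$. The same holds for $G_{j_1+2}$, with $K_u$ in place of $E$. Restricting to a submanifold on which all the $u_i^{(\nu)}$ are constant gives the involutivity and the constant rank.

An involutive distribution containing $D$ has rank $n$, since otherwise the prolonged system would have a nonconstant first integral. This excludes $r=m$. If $s=m$, it gives $n=\kappa\le m+r$.
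\end{proof}

A neighbourhood of $u_0$ spans $\R^m$. We can therefore choose constants $u^{r+1},\dots,u^m$ near $u_0$ such that, with
\begin{equation}\label{vi}
(v_i,K^i)=(g_i,E)\quad(2\le i\le r),\qquad (v_i,K^i)=(g_{u^i},K_{u^i})\quad(r<i\le m),
\end{equation}
the fields $g_1,v_2,\dots,v_m$ form a basis of $D$. For every $i\ge2$ we have
\begin{equation}\label{incl}
E\subset K^i,\qquad [E,v_i]\subset K^i .
\end{equation}

\subsection{A family of systems that are flat by pure prolongation}

Fix $1\le r\le\min(c,m-1)$ and write $x=(p,q,w,z)\in\R^r\times\R^{m-r}\times\R^r\times\R^{c-r}$. We extend the notation $z_b$ to nonpositive indices by
\[
(z_{2-m},\dots,z_0)=(q_2,\dots,q_{m-r},w_1,\dots,w_r).
\]
For arbitrary functions $f_{\alpha i}$ of all the states, consider the system
\begin{equation}\label{nf}
\begin{aligned}
\dot p_\alpha&=u_\alpha, &\qquad \dot w_\alpha&=\sum_{i=1}^{m-r}f_{\alpha i}(x)\,u_{r+i} &\qquad&(1\le\alpha\le r),\\
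\dot q_i&=u_{r+i}, & \dot z_b&=z_{b-m+1}\,u_{r+1} &&(1\le i\le m-r,\ 1\le b\le c-r).
\end{aligned}
\end{equation}

\begin{prop}\label{prop:nf}
Let $L=\lceil (c-r)/(m-1)\rceil$, and assume that
\begin{equation}\label{nondeg}
\det\big(\partial f_{\alpha1}/\partial p_{\alpha'}\big)(x_0)\ne0 .
\end{equation}
Then \eqref{nf} is P$^2$-flat at $x_0$, with $j_1=\dots=j_r=0$, $j_{r+1}=L+1$ and $j_i=1$ for $i>r+1$. A flat output consists of $q_1$ and the last $m-1$ terms of the list $z_{2-m},\dots,z_{c-r}$.
\end{prop}

\begin{proof}
We work near $u_{r+1}=1$, $u_{r+2}=\dots=u_m=0$. The list splits into $m-1$ chains $z_b,z_{b+m-1},\dots$, with $2-m\le b\le0$. A chain has $\ell+1$ terms, where $\ell\le L$, and the numbers $\ell$ add up to $c-r$. If $y$ is the last term of a chain, the others are obtained from $y$ by applying $\dot q_1^{-1}\,d/dt$ repeatedly.

Consider the functions $q_1,\dots,q_1^{(L+1)}$ and, for each chain, $y,\dots,y^{(\ell+1)}$. They depend only on the prolonged state. Their number is $L+2+(c-r)+2(m-1)$, which is the dimension of that state. Conversely, they determine smoothly $q,w,z,\dot q,\dot w$ and $u_{r+1},\dots,u_{r+1}^{(L)}$. By \eqref{nondeg}, the equations for $\dot w$ then determine $p$. These functions are thus coordinates on the prolonged state space. Taking the next derivatives as new inputs gives the Brunovsk\'y form.
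\end{proof}

{\bf Remark:} Two kinds of invertible feedback, linear in $u$, preserve P$^2$-flatness of this order. The first kind leaves $u_{r+1},\dots,u_m$ unchanged. It is a static feedback of the prolonged system. The second kind, for $r=c$, replaces $u_{r+1},\dots,u_m$ by combinations of themselves with coefficients depending on $x$. These inputs are then all prolonged once, so the prolonged system undergoes a diffeomorphism and a static feedback.

\subsection{Proof of Theorem \ref{thm:frames}}

\emph{Upper bound.} Take as unknowns the components of $g_1,v_2,\dots,v_m$ from \eqref{vi}. They determine the system up to a constant $m\times m$ matrix, which does not affect $\delta$. Choose coordinates with $dx_1(g_1)\ne0$, and write $K^i=\ker dh^i$ with $h^i$ a submersion. By \eqref{incl}, the components of $h^i$ are first integrals of $g_1$, and
\[
dh^i([g_1,v_i])=0,\qquad i=2,\dots,m.
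\]
The derivative $\partial_1v_i$ occurs only in the $i$th group of equations. Its coefficient is the matrix $dx_1(g_1)\,dh^i$, which has full row rank. The system is thus regular, and
\[
N-R=n+\sum_{i=2}^m\rk K^i=n+r(r-1)+(m-r)\kappa .
\]
If $s\le m-1$, then $\kappa\le m-1+r$, which gives $N-R\le n+m(m-1)$. If $s=m$, Lemma \ref{lem:nec} gives
\[
N-R=m(m+1)-(r-c)(m-r+1)\le m(m+1).
\]

\emph{Lower bound.} Let $r=\min(c,m-1)$. As a model, take \eqref{nf} with $f_{\alpha1}=p_\alpha$ and all other $f_{\alpha i}$ zero. We prescribe the following components as arbitrary germs at $0$ whose $2$-jets are close to those of the model:
\begin{itemize}
\item all components of $g_1$, and the $p$-components of $g_2,\dots,g_r$;
\item if $c\le m-1$, all components of $g_{r+1},\dots,g_m$;
\item if $c\ge m$, the $p$-components and the $w$-components of $g_m$.
\end{itemize}
Their number is $n+c(c-1)+(m-c)n=m(m+1)$ in the first case. It is $n+(m-1)(m-2)+2(m-1)=n+m(m-1)$ in the second. It suffices to complete them to a system in $\cP$.

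Let $Q,W,Z$ be the first integrals of $g_1$ that equal $q,w,z$ on $\{p_1=0\}$, with the same convention for nonpositive indices. Their $2$-jets are close to those of $q,w,z$, so $(p,Q,W,Z)$ are coordinates. Complete $g_2,\dots,g_r$ by requiring that they annihilate $Q,W,Z$. If $c\ge m$, complete $g_m$ by requiring $g_m(Q_1)=1$ and $g_m(Z_b)=Z_{b-m+1}$ for $b\ge1$. These are linear equations for the missing components, with matrices close to the identity.

In the new coordinates, $\{g_1,\dots,g_r\}=\{\partial/\partial p\}$. Feedbacks of the two kinds in the remark bring the system to the form \eqref{nf}. The $1$-jet of the resulting $f$ is close to that of the model, so \eqref{nondeg} holds and the system is in $\cP$.

For $n=2m-1$ and $n=2m$ we have $r=m-1$. In the first case, \eqref{nondeg} says that $D+[g_m,E]$ has rank $n$. In the second, it gives $H=\{\partial/\partial p,\partial/\partial W\}$, and the fields $g_m$ and $[g_m,\partial/\partial W_1]$ span a complement of $H$. The systems just constructed therefore satisfy the hypotheses of \cite[Theorem 5]{LF}. \qed

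\section{Linearization by pure prolongations after a static feedback}\label{sec:dist}

Many of the functions counted in Theorem \ref{thm:frames} only describe a choice of basis in $D$. We now count the distributions themselves. Set
\[
\mu(r)=c+(r+1)(m-r)=n+r(m-1-r),\qquad r_*=\min(c,\lfloor m/2\rfloor).
\]
The maximum of $\mu$ on the integers $1\le r\le\min(c,m-1)$ is $\mu(r_*)$.

\begin{thm}\label{thm:dist}
For all $n>m\ge3$,
\[
\delta(\cQ)=\min\big(mc,\ \mu(r_*)\big).
\]
In particular, $\delta(\cQ)=n+\lfloor(m-1)^2/4\rfloor$ for every $n\ge2m-1$. Moreover, the distributions that are linearized by a prolongation in which exactly $r$ inputs have the least order form a class with $\delta\le\mu(\min(r,c))$.
\end{thm}

\begin{proof}
\emph{Upper bound.} Take a basis of $D$ in $\cP$, with $E,v_i,K^i$ as in \eqref{vi}. Choose coordinates in which \eqref{graph} holds and $dx_1,\dots,dx_r$ are independent on $E$. Let $e_1,\dots,e_r$ be the basis of $E$ dual to these forms, and put
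\[
e=e_1=X_1+\sum_{i>r}\beta_iX_i .
\]
The unknowns are $a$, the $m-r$ functions $\beta_i$, and first integrals of $e$ and constants as in convention (b).

Write $E=\ker dh$. The components of $h$ are first integrals of $e$, and those of $e_2,\dots,e_r$ are rational in $dh$. Each triple $(e,e_i,E)$, $2\le i\le r$, gives $c$ equations.

For $i>r$, write $K^i=\ker dh^i$ and put $\bar h^i=v_i(h^i)$. By \eqref{incl}, $e(h^i)=0$ and
\[
e(\bar h^i)=[e,v_i](h^i)+v_i(e(h^i))=0 .
\]
The linear system $dh^i(\tilde v)=\bar h^i$ for a section $\tilde v$ of $D$ has the solution $v_i$, and we may assume that it has constant rank. Let $\tilde v_i$ be the solution whose non-pivot coefficients in the basis \eqref{graph} are constant, equal to those of $v_i$ at the point considered. Then $\tilde v_i=v_i$ at that point. The coefficients of $\tilde v_i$ are rational in $a$, $dh^i$, $\bar h^i$ and these constants. Since $\tilde v_i-v_i$ lies in the involutive distribution $K^i$, we have $[e,\tilde v_i]\in K^i$. Moreover, $\rk(K^i+D)\le m+\min(r,c)$. The triple $(e,\tilde v_i,K^i)$ thus gives at least $c-\min(r,c)$ equations.

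The fields $e_1,\dots,e_r,\tilde v_{r+1},\dots,\tilde v_m$ form a basis of $D$. By Lemma \ref{lem:triples} the system is regular, and
\begin{align*}
N-R&\le mc+(m-r)-(r-1)c-(m-r)\big(c-\min(r,c)\big)\\
&=c+(m-r)\big(1+\min(r,c)\big)\ \le\ \mu(\min(r,c)).
\end{align*}
The bound $\delta(\cQ)\le mc$ is trivial.

\emph{Lower bound.} Let $r=r_*$ and $x=(p,q,w,z)$. Given functions $Q,W,Z,F$ of $x$, let $D$ be the common kernel of the forms
\[
\theta_\alpha=dW_\alpha-\sum_iF_{\alpha i}\,dQ_i,\qquad \eta_b=dZ_b-Z_{b-m+1}\,dQ_1 ,
\]
where $1\le\alpha\le r$ and $1\le b\le c-r$. When $(p,Q,W,Z)$ are coordinates, $D$ is the distribution of \eqref{nf} in these coordinates. Condition \eqref{nondeg} says that the differentials of $F_{11},\dots,F_{r1},Q,W,Z$ are independent, which holds on a dense open set of jets.

Near $(Q,W,Z)=(q,w,z)$, the $k$-jet of $a$ is a rational function of the $(k+1)$-jet of $(Q,W,Z,F)$. We shall select $\min(mc,\mu(r))$ entries of $a$ such that the map to their $k$-jets is a submersion at one point. It is then also a submersion at nearby points where \eqref{nondeg} holds. By Proposition \ref{prop:nf}, the $k$-jets of the selected entries fill an open set as $D$ ranges over $\cQ\cap\cX$, which gives the bound.

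Let $S=\{1,\dots,\min(m-c,\,c(c-1))\}$ if $r=c$, and $S=\{3,\dots,m-r\}$ if $r<c$. In the latter case $r=\lfloor m/2\rfloor$, so $2\le m-r\le r+1$. In both cases $|S|\le r(r-1)$. We can thus assign to the elements $i\in S$ distinct pairs $(\alpha_i,\alpha'_i)$ with $1\le\alpha_i\le r$ and $2\le\alpha_i'\le r$. Put $f_{\alpha_i i}=p_{\alpha'_i}$ for $i\in S$, and let all other $f_{\alpha i}$ be zero.

We linearize at $(Q,W,Z,F)=(q,w,z,f)$, and denote variations by a hat. As independent variations we use $\hat F$ and
\[
\xi_i=\hat Q_i,\qquad \zeta_\alpha=\hat W_\alpha-\sum_if_{\alpha i}\xi_i,\qquad \chi_b=\hat Z_b-z_{b-m+1}\xi_1 .
\]
Then
\[
\hat\theta_\alpha=d\zeta_\alpha+\sum_i\xi_i\,df_{\alpha i}-\sum_i\hat F_{\alpha i}\,dq_i,\qquad
\hat\eta_b=d\chi_b+\xi_1\,dz_{b-m+1}-\hat Z_{b-m+1}\,dq_1 .
\]
The basis \eqref{graph} consists of the fields $P_\alpha=\partial/\partial p_\alpha$ and $Y_i=X_{r+i}$. Up to sign, the entries of $\hat a$ are the values of $\hat\theta_\alpha$ and $\hat\eta_b$ on this basis. We select the following entries, which are distinct:
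\begin{align*}
&\hat\theta_\alpha(P_1)=P_1\zeta_\alpha,\qquad \hat\eta_b(P_1)=P_1\chi_b &&\text{for all }\alpha,b,\\
&\hat\eta_1(Y_2)=Y_2\chi_1+\xi_1,\qquad \hat\eta_1(Y_1)=Y_1\chi_1-\xi_2 &&\text{only if } r<c,\\
&\hat\theta_{\alpha_i}(P_{\alpha'_i})=P_{\alpha'_i}\zeta_{\alpha_i}+\xi_i &&\text{for } i\in S,\\
&\hat\theta_\alpha(Y_i)=Y_i\zeta_\alpha-\hat F_{\alpha i} &&\text{for all }\alpha,i .
\end{align*}
They can be made equal to arbitrary functions. One solves the first line for $\zeta$ and $\chi$ by integration in $p_1$, the next two lines for $\xi$, and the last line for $\hat F$. The map is therefore a submersion for every $k$.

If $r<c$, the number of selected entries is $c+(m-r)+r(m-r)=\mu(r)$, so that $\mu(r)\le mc$. If $r=c$, it is $c+\min(m-c,c(c-1))+c(m-c)=\min(\mu(c),mc)$. Finally, $n\ge2m-1$ implies $r_*=\lfloor m/2\rfloor<c$, and then $\mu(r_*)=n+\lfloor(m-1)^2/4\rfloor$.
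\end{proof}

{\bf Remark:} Let $n\ge2m-1$. Prolonging a single input, as in \cite[Theorem 5]{LF}, means $r=m-1$. This gives $\delta\le n$, the number of functions in a change of coordinates. The maximum of $\mu$ requires $r\le m/2$, so at least half of the inputs must be prolonged. For $n=2m-1$ and $n=2m$ we have $L=1$ in Proposition \ref{prop:nf}. The maximum is then reached by prolonging one input twice and $\lceil m/2\rceil-1$ other inputs once.

\subsection{Examples}

Let $m=3$ and $n=6$. The P$^2$-flat systems depend on $12$ functions out of $18$, and their distributions on $7$ out of $9$. The latter number is attained, up to changes of coordinates, by
\[
\dot p=u_1,\quad \dot q_1=u_2,\quad \dot q_2=u_3,\quad \dot w=f_1(x)u_2+f_2(x)u_3,\quad \dot z_1=q_2u_2,\quad \dot z_2=wu_2,
\]
with $\partial f_1/\partial p\ne0$. The flat output is $(q_1,z_1,z_2)$. Up to a permutation, the order is the order $(0,1,2)$ of \cite[Theorem 3]{LF}.

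Even for three inputs, our upper bounds cannot be deduced from that theorem, because its necessity part fails. Consider Brockett's system \cite{Brockett}, in the form
\[
\dot x_i=u_i\ \ (i=1,2,3),\qquad \dot x_4=x_1u_3,\qquad \dot x_5=x_2u_3,\qquad \dot x_6=x_1u_2 .
\]
The three brackets $[g_i,g_j]$ are independent modulo $D$. Hence no pair of the $g_i$ spans an involutive distribution, and $\{g_1,g_2,[g_2,g_1],[g_3,g_1]\}$ has rank $4$ for every ordering of the inputs, whereas \cite[Theorem 3]{LF} requires rank $3$.

Now put $y=(x_3,\,x_5,\,x_6-x_4u_2/u_3)$, and let a prime denote $\dot y_1^{-1}d/dt$. Then
\[
x_2=y_2',\qquad u_2/u_3=y_2'',\qquad x_4=-y_3'/y_2''',\qquad x_6=y_3+x_4y_2'',\qquad x_1=x_4' .
\]
The derivatives of $y_1,y_2,y_3$ up to the orders $4,4,2$ are $13$ functions of the $13$ states of the prolongation of order $(0,3,4)$. They determine these states wherever $u_3\ne0$ and $\frac{d}{dt}(u_2/u_3)\neq0$. The system is therefore P$^2$-flat. Theorem \ref{thm:frames} shows that such additional systems do not increase $\delta$.

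\section{Generalization to Arbitrary Flat Outputs}\label{sec:flat}

\begin{thm}\label{thm:flat}
For all $n>m\ge3$,
\[
\delta(\cF)\le n+2(m-1)^2-m .
\]
Consequently, $\delta(\cQ)-n\le\delta(\cF)-n<8\,(\delta(\cQ)-n)$ for every $n\ge2m-1$.
\end{thm}

The parametrization \eqref{param} may depend on arbitrarily many variables, so its jets cannot be counted directly. We first extract from it objects that are defined on the state space.

For $0\le l\le\sigma$ and $\bar y\in\mathcal O$, let $\Delta_l(\bar y)\subset T_{\Phi(\bar y)}\R^n$ be spanned by the vectors $\partial\Phi/\partial y_i^{(\nu)}$ with $\nu\ge l$. Thus $\Delta_\sigma=0$ and $\Delta_0=T\R^n$. Let $\mathcal O'$ be the dense open subset of $\mathcal O$ on which all the $\Delta_l$ and $\Delta_l+D$ have locally constant rank. From now on, $l$ denotes the least index with $\Delta_l\subset D$. It is locally constant on $\mathcal O'$, and $l\ge1$.

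\begin{lem}\label{lem:slice}
Let $\bar y\in\mathcal O'$ and $x=\Phi(\bar y)$. Near $x$ there are involutive distributions $E\subset K$ and a section $v$ of $D$, equal at $x$ to $\Delta_l(\bar y)$, $\Delta_{l-1}(\bar y)$ and $V(\bar y)$, such that
\[
0\neq E\subset D,\qquad v\notin E,\qquad (K+D)/D=\omega(E,v).
\]
The rank $\rho$ of $(K+D)/D$ is constant, and $\rho\le\rk E$.
\end{lem}

\begin{proof}
Let $T=\sum_i\sum_{\nu<\sigma}y_i^{(\nu+1)}\partial/\partial y_i^{(\nu)}$, so that $\Phi_*T=V$. Let $b=\partial/\partial y_i^{(\nu)}$ with $l\le\nu\le\sigma$, so that $[b,T]=\partial/\partial y_i^{(\nu-1)}$. If a one-form $\theta$ annihilates $D$, then $\Phi^*\theta$ vanishes on $b$ and $T$ near $\bar y$. Hence $d\theta(\Phi_*b,V)=-\theta(\Phi_*[b,T])$, which means that
\[
\omega\big(\partial\Phi/\partial y_i^{(\nu)},V\big)=\partial\Phi/\partial y_i^{(\nu-1)}\bmod D .
\]
Thus $\omega(\Delta_l,V)=(\Delta_{l-1}+D)/D$, and this space is nonzero by the choice of $l$.

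Among the vectors $\partial\Phi/\partial y_i^{(\nu)}(\bar y)$, choose a basis of $\Delta_l$ with $\nu\ge l$. Extend it to a basis of $\Delta_{l-1}$ with $\nu\ge l-1$, and then to a basis of $T_x\R^n$. Let $\Sigma$ be the slice through $\bar y$ on which only the $n$ corresponding coordinates vary. Then $\Phi|_\Sigma$ is a local diffeomorphism. Use it to transport $\Delta_l$, $\Delta_{l-1}$ and $V$ to the state space, and call the results $E$, $K$ and $v$. As the ranks are constant, $E$ and $K$ are spanned by images of coordinate vector fields, so they are involutive. Finally, $\omega(E,E)=0$ and $\omega(E,v)\ne0$, whence $E\ne0$ and $v\notin E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
We use $m-1$ slices above the same state. Take $\bar y\in\mathcal O'$ with $x=\Phi(\bar y)$ arbitrarily close to the base point, and let $r=\dim\Delta_l(\bar y)$. By Lemma \ref{lem:slice}, there are linear coordinates in which \eqref{graph} holds, $dx_1(V(\bar y))=0$, and $dx_1$ does not vanish on $\Delta_l(\bar y)$.

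Since $(\Phi,V)$ is a submersion, there are points $\bar y_2,\dots,\bar y_m\in\Phi^{-1}(x)$, arbitrarily close to $\bar y$, such that the $V(\bar y_i)$ form a basis of $D_x\cap\ker dx_1$. Lemma \ref{lem:slice} at $\bar y_i$ gives $E^i$, $K^i$ and $v_i$. By continuity, $dx_1$ does not vanish on $E^i$.

Choose a section $e_i$ of $E^i$ with $dx_1(e_i)=1$. It has $m-1$ unknown coefficients in the basis \eqref{graph}. Next choose $r+1$ of the forms $dx_1,\dots,dx_m$ that are independent on $E^i+\{v_i\}$. Let $\tilde v_i$ be the section of this distribution on which these forms are constant and which equals $v_i$ at $x$. Apart from constants, it has $m-r-1$ unknown coefficients. We have $[e_i,\tilde v_i]\in K^i+D$, and the first integrals of $K^i$ are first integrals of $e_i$.

Each triple $(e_i,\tilde v_i,K^i)$ gives $c-\rho\ge c-r$ equations. At $x$,
\[
dx_1(e_i)\tilde v_i-dx_1(\tilde v_i)e_i=V(\bar y_i),
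\]
so the system is regular by Lemma \ref{lem:triples}. Its form depends on ranks and on choices of minors, but not on $\sigma$. Only finitely many systems therefore occur, and for each of them
\[
N-R\le mc+(m-1)\big[(m-1)+(m-r-1)-(c-r)\big]=c+2(m-1)^2 .
\]
This is the first assertion. The second follows from $\cQ\subset\cF$, Theorem \ref{thm:dist} and the inequality $8\lfloor(m-1)^2/4\rfloor\ge2(m-1)^2-2$.
\end{proof}

For $n\le3m-2$, Theorem \ref{thm:flat} does not improve on the trivial bound $mc$. For pure prolongations, and for flat outputs that depend only on the state, we can say exactly in which dimensions a differential obstruction exists.

\begin{thm}\label{thm:generic}
Let $n>m\ge3$ and $c=n-m$.
\begin{enumerate}
\item If $c\ge3$ and $c^2>m$, there is a nonzero polynomial in $a$ and its derivatives, depending only on $m$ and $n$, that vanishes on $\cQ\cup\cX$. For a residual set of smooth matrices $a$ on $\R^n$, the distribution \eqref{graph} belongs to $\cQ\cup\cX$ at no point.
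\item If $c\le2$ or $c^2\le m$, the set of $k$-jets of $\cQ\cap\cX$ has nonempty interior for every $k$. Neither class then satisfies a nontrivial polynomial differential identity.
\end{enumerate}
\end{thm}

The proof is given in the appendix. Case 1 contains $n=2m$ for all $m\ge3$, and $n=2m-1$ for all $m\geq4$. The remaining pair of dimensions in \cite{LF}, namely $(m,n)=(3,5)$, is in case 2, in agreement with \cite{MR95a}.

\section{Conclusions}

For $m\ge3$ we have found the exact number of arbitrary functions in P$^2$-flat driftless systems, with or without a preliminary feedback $u=B(x)v$. Without feedback, the conditions of \cite[Theorem 5]{LF} cannot be improved in this count. With feedback, prolonging half of the inputs gains $\lfloor(m-1)^2/4\rfloor$ functions over the $n$ functions of a change of coordinates, and no pure prolongation gains more. For $n\ge2m-1$, arbitrary flat outputs multiply this gain by less than eight. The exact value of $\delta(\cF)$ is not determined here.

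\section{Appendix: Proof of Theorem \ref{thm:generic}}

We have $\mu(c)-mc=m-c^2$ and $\mu(c-1)-mc=c(2-c)$. For $1\le r\le c-2$ with $r\le m-1$, we have $\mu(r)\le c+(c-1)(m-1)<mc$. Hence $\mu(r_*)<mc$ if, and only if, $c\ge3$ and $c^2>m$. In case 2, the lower bound in the proof of Theorem \ref{thm:dist} thus selects all the entries of $a$, which proves the assertion.

In case 1 we have $\delta(\cQ)<mc$, and it suffices to prove that $\delta(\cX)<mc$. Indeed, $J_k(\cQ\cup\cX)$ is then a proper algebraic set for some $k$, which gives the polynomial. The matrices $a$ for which it is nonzero at every rational point form a residual set. Such a matrix is nowhere in $\cQ\cup\cX$, because membership at one point implies membership at all nearby points.

Let $y=h(x)$ be a flat output, and use the notation of Section \ref{sec:flat}. Since $h\circ\Phi=y$, the distribution $\mathcal Y=\ker dh$ has rank $c$ and contains $\Delta_1$. As $\dim\Delta_0/\Delta_1\le m$, we get $\Delta_1=\mathcal Y$. Let $\tau=\rk(\mathcal Y\cap D)$. Lemma \ref{lem:slice} gives $\tau\ge1$. If $\tau<c$, then $l\ge2$, and so $K\subset\mathcal Y$.

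\paragraph{If $\tau=c$.} Here $\mathcal Y$ is an involutive subdistribution of $D$ of rank $c$. Use the triples $(e,e_i,\mathcal Y)$, $2\le i\le c$, from the proof of Theorem \ref{thm:dist}. They give
\[
N-R=mc+(m-c)-(c-1)c=mc+m-c^2<mc .
\]

\paragraph{If $\tau=1$.} In the proof of Theorem \ref{thm:flat}, all the $E^i$ equal $\mathcal Y\cap D$. The $e_i$ are therefore a single field $e$, with $m-1$ unknown coefficients. The components of $h$ are first integrals of $e$. So are those of $v_i(h)$: on the slice they are the coordinates $\dot y$, and $e$ changes only coordinates of order at least $l\ge2$.

Take $\tilde v_i=v_i-dx_1(v_i)e$. It is the unique section of $D$ with $dh(\tilde v_i)=v_i(h)$ and $dx_1(\tilde v_i)=0$, so it requires no further unknowns. The triples $(e,\tilde v_i,K^i)$ give a regular system with
\[
N-R\le mc+(m-1)-(m-1)(c-1)=mc-(m-1)(c-2)<mc .
\]

\paragraph{If $2\le\tau<c$.} For $v\in D$, consider the linear map
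\[
M(v):\ \mathcal Y\cap D\longrightarrow T\R^n/(\mathcal Y+D),\qquad e\longmapsto\omega(e,v)\bmod\mathcal Y,
\]
between spaces of dimension $\tau$. By Lemma \ref{lem:slice}, $M(V(\bar y))$ vanishes on $\Delta_l(\bar y)\neq0$. Thus $\det M$ vanishes on an open subset of $D$. Being polynomial in $v$, it vanishes for all $v$ above an open set of states.

In that set, choose a point $x$ above which $M$ attains its maximal rank, which is less than $\tau$. Choose $v_1,\dots,v_{m-\tau}\in D_x$ at which this rank is attained and which are independent modulo $\mathcal Y\cap D$. Choose linear coordinates in which \eqref{graph} holds and $dx_1$ is nonzero on each $\ker M(v_i)$. Extend the $v_i$ with constant coefficients in the basis \eqref{graph}.

We apply Lemma \ref{lem:count} with $U''=h$, and with $U'$ consisting of $a$ and these constants. We use the following fact. Near a matrix $M_0$, the condition $\rk M\le\rk M_0$ is the vanishing of a Schur complement. The differential of this complement at $M_0$ sends a variation of $M$ to the map $\ker M_0\to\operatorname{coker}M_0$ that it induces. We regard a variation of $\partial_1a$ as a map $D\to T\R^n/D$, and denote by $A$ its composition with the projection to $T\R^n/(\mathcal Y+D)$. The map $A$ is arbitrary.

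The matrix $\big(X_i(h)\big)$ of $dh|_D$ has constant corank $\tau$. Its kernel is $\mathcal Y\cap D$, and its cokernel is isomorphic to $T\R^n/(\mathcal Y+D)$. Applying $\partial_1$ to its Schur complement gives $\tau^2$ equations. Their linearization in $\partial_1a$ is $A|_{\mathcal Y\cap D}$.

The Schur complement of each $M(v_i)$ also vanishes identically. When $A|_{\mathcal Y\cap D}=0$, formula \eqref{curv} shows that its linearization in $\partial_1a$ is the map
\[
\ker M(v_i)\longrightarrow\operatorname{coker}M(v_i),\qquad e\longmapsto dx_1(e)\,A(v_i).
\]
At least one entry of this map is a nonzero linear form in $A(v_i)$, and we keep the corresponding equation. Since the $v_i$ are independent modulo $\mathcal Y\cap D$, the $\tau^2+m-\tau$ equations so obtained form a regular system. Therefore
\[
N-R=mc+m-\tau^2-(m-\tau)=mc-\tau(\tau-1)<mc .
\]
The three cases together give $\delta(\cX)<mc$. \qed

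\begin{thebibliography}{99}

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Brockett} R. W. Brockett, Control theory and singular Riemannian geometry, in \emph{New Directions in Applied Mathematics}, Springer, 1982, 11--27.

\bibitem{Cartan} \'E. Cartan, Sur l'\'equivalence absolue de certains syst\`emes d'\'equations diff\'erentielles et sur certaines familles de courbes, \emph{Bull. Soc. Math. France} 42 (1914), 12--48.

\bibitem{CLM} B. Charlet, J. L\'evine and R. Marino, Sufficient conditions for dynamic state feedback linearization, \emph{SIAM J. Control Optim.} 29 (1991), 38--57.

\bibitem{FLMR} M. Fliess, J. L\'evine, Ph. Martin and P. Rouchon, A Lie--B\"acklund approach to equivalence and flatness of nonlinear systems, \emph{IEEE Trans. Automat. Control} 44 (1999), 922--937.

\bibitem{FF} J. Franch and E. Fossas, Linearization by prolongations: new bounds on the number of integrators, \emph{Eur. J. Control} 11 (2005).

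\bibitem{Gromov} M. Gromov, Carnot--Carath\'eodory spaces seen from within, in \emph{Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser, 1996, 79--323.

\bibitem{HGS} G. Hartl, C. Gst\"ottner and M. Sch\"oberl, On the linearization of flat multi-input systems via prolongations, arXiv:2602.17562, 2026.

\bibitem{Hilbert} D. Hilbert, \"Uber den Begriff der Klasse von Differentialgleichungen, \emph{Math. Ann.} 73 (1912), 95--108.

\bibitem{HSM} L. R. Hunt, R. Su and G. Meyer, Design for multi-input nonlinear systems, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983, 268--298.

\bibitem{JR} B. Jakubczyk and W. Respondek, On linearization of control systems, \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.} 28 (1980), 517--522.

\bibitem{Levine} J. L\'evine, Differential flatness by pure prolongation: necessary and sufficient conditions, arXiv:2303.17761, 2023.

\bibitem{LF} J. L\'evine and J. Franch, On driftless systems with $m$ controls and $2m$ or $2m-1$ states that are flat by pure prolongation, arXiv:2511.06511, 2025.

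\bibitem{MR94} Ph. Martin and P. Rouchon, Feedback linearization and driftless systems, \emph{Math. Control Signals Systems} 7 (1994), 235--254.

\bibitem{MR95a} Ph. Martin and P. Rouchon, Any (controllable) driftless system with 3 inputs and 5 states is flat, \emph{Systems Control Lett.} 25 (1995), 167--173.

\bibitem{MR95b} Ph. Martin and P. Rouchon, Any (controllable) driftless system with $m$ inputs and $m+2$ states is flat, \emph{Proc. 34th IEEE Conf. Decision and Control}, 1995.

\bibitem{NR} F. Nicolau and W. Respondek, Flatness of multi-input control-affine systems linearizable via one-fold prolongation, \emph{SIAM J. Control Optim.} 55 (2017), 3171--3203.

\bibitem{Rouchon} P. Rouchon, Necessary condition and genericity of dynamic feedback linearization, \emph{J. Math. Systems Estim. Control} 5 (1995), 345--358.

\bibitem{Sluis} W. M. Sluis, A necessary condition for dynamic feedback linearization, \emph{Systems Control Lett.} 21 (1993), 277--283.

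\bibitem{ST} W. M. Sluis and D. M. Tilbury, A bound on the number of integrators needed to linearize a control system, \emph{Systems Control Lett.} 29 (1996), 43--50.

\bibitem{VG} A. M. Vershik and V. Ya. Gershkovich, Determination of the functional dimension of the space of orbits of germs of generic distributions, \emph{Math. Notes} 44 (1988), 806--810.

\end{thebibliography}

\end{document}
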